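# Inverse theorems for the convergence order of a class of multi-point modified Chebyshev-Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Kou (Numer. Algor. **68**, 569–583, 2015) obtained the orders $3$ and $5+q$ for a class of multi-point modified Chebyshev-Halley methods from smoothness conditions on the operator $F$. We ask, conversely, what smoothness follows when a one-step error estimate of order $r$ holds locally uniformly in the right-hand side. For twice differentiable gradient operators with positive definite derivative in Hilbert space, and hence for real scalar equations with simple roots, we give a necessary and sufficient condition for every $r\in(1,6]$. When $r>5$, the weight operator of the methods is assumed to satisfy $Q(G)=\sigma I+O(\|G\|)$. Any order $r>1$ forces $F''$ to be locally bounded. For $3<r<5$, the order $r$ is equivalent to Hölder continuity of $F''$ with exponent $(r-3)/2$. For $0<q\le1$, the order $5+q$ is equivalent to Hölder continuity of $F'''$ with exponent $q/2$, together with a weighted estimate. In arbitrary real Banach spaces the conditions remain sufficient, and they are necessary if the order is stable under small linear perturbations of $F$. Examples show that the converse fails without such hypotheses.

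**Keywords** Inverse theorem · Order of convergence · Chebyshev-Halley method · Convergence condition · Hölder-Zygmund class

**Mathematics Subject Classifications (2020)** 65J15 · 65H05 · 41A27

## 1 Introduction

We consider the equation

$$F(x)=y, \tag{1}$$

where $X,Y$ are real Banach spaces, $\Omega\subseteq X$ is open and $F:\Omega\to Y$ is twice Fréchet differentiable. We write $\Gamma(x)=F'(x)^{-1}$.

The standard iterations for (1) are Newton's method [1] and the third-order Chebyshev-Halley family [2]. Wang and Kou [3, 4] raised the order by moving the second derivative to the middle of the Newton step and adding a corrector. One step $x\mapsto\Phi_y(x)$ of the class in reference [4] is

$$\begin{cases} z=x+\left[I+\frac12G+G^2Q(G)\right]v,\\[2pt] \Phi_y(x)=z-S\,\Gamma(x)\,(F(z)-y),\qquad S=I+G+G^2-\frac12H(Gv)+\delta G^3,\end{cases} \tag{2}$$

where

$$v=-\Gamma(x)(F(x)-y),\qquad u=x+\tfrac12v,\qquad H=\Gamma(x)F''(u),\qquad G=-Hv.$$

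Here $\delta$ is a real parameter, and $Q$ maps a neighbourhood of $0$ in $\mathcal L(X)$ into a bounded subset of $\mathcal L(X)$. **For orders greater than 5 we always assume in addition that**

(Q) $\quad Q(G)=\sigma I+O(\|G\|)$ for some real $\sigma$.

This holds for the methods of [3] and for the weights of the classical family. Under (Q) we put $\kappa=12\sigma-6$.

In reference [4], a priori error bounds of order $3$ are proved when $F''$ is bounded. Bounds of order $5+q$ are given when $F'''$ is also bounded and satisfies a condition which locally amounts to

(B) $\quad\|F'''(x+h)-F'''(x)\|\le C\|h\|^q$.

Relaxed hypotheses for these and related methods are also studied in [5–7], and rates under Hölder conditions in [8]. These works deduce convergence from smoothness. They do not tell us how far the relaxation can go, or whether the order $5+q$ needs a third derivative at all.

One root is not enough to answer this, since a rough operator may be very flat at one point. However, the conditions above do not involve $y$, so they give the order for all nearby right-hand sides at once. Fix $\bar x\in\Omega$ with $F'(\bar x)$ boundedly invertible, and fix a method of the class (2).

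**Definition 1** Let $r>1$. The method has *uniform order* $r$ at $\bar x$ if there are a ball $U$ about $\bar x$ and a constant $C$ such that the step is defined and

$$\|\Phi_{F(x^*)}(x)-x^*\|\le C\|x-x^*\|^r,\qquad x,x^*\in U. \tag{3}$$

It has *stable order* $r$ at $\bar x$ if, for some $\rho>0$, the same $U$ and $C$ serve for all operators $F+L$ with $L\in\mathcal L(X,Y)$ and $\|L\|\le\rho$.

The estimates (36) and (47) of [4], taken with $n=1$, give the uniform orders $3$ and $5+q$. In the other direction, iterating (3) gives a priori bounds of R-order $r$.

We call $F$ *variational* at $\bar x$ if $X=Y$ is a Hilbert space, $F'(x)$ is self-adjoint near $\bar x$, and $F'(\bar x)$ is positive definite. Thus $F$ is locally the gradient of a strongly convex functional. This covers every scalar equation with $f'(\bar x)\ne0$, because (2) is unchanged when both sides of (1) change sign.

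Put $D_h^2g(x)=g(x+h)-2g(x)+g(x-h)$. To each $r\in(1,6]$ we attach one of the following conditions, required for $x$ near $\bar x$ and small $h$.

(C1) For $1<r\le3$: $F''$ is bounded.

(C2) For $3<r<5$: $F''$ is Hölder continuous with exponent $(r-3)/2$.

(C3) For $r=5$: $F''$ is bounded, $\|D_h^2F''(x)\|\le C\|h\|$, and

$$\left\|D_h^2F''(x)\Big(h,\ \Gamma(x)[F''(x+h)-F''(x-h)]h^2\Big)\right\|\le C\|h\|^5. \tag{4}$$

(C4) For $r=5+q$ with $0<q\le1$: $F'''$ exists and is Hölder continuous with exponent $q/2$, and

$$\left\|[F'''(x+h)-F'''(x)]\big(h,h,W(x,h)\big)\right\|\le C\|h\|^{5+q}, \tag{5}$$

where $W(x,h)=\Gamma(x)F'''(x)h^3-\kappa\,[\Gamma(x)F''(x)h]^2h$.

In this paper, we prove that each condition implies the corresponding uniform order. We prove the converse when $F$ is variational or the order is stable (Theorems 1 and 2). For a real function $f$, the answer for $r=5+q>5$ is simple: $f\in C^3$, and the *square* of $f'''/f'-\kappa(f''/f')^2$ is Hölder continuous with exponent $q$. Thus, for variational operators, the bound on $F''$ in [4] cannot be removed, whereas (B) can be strictly weakened. We also describe what an order above $6$ implies for real functions, and we examine two weaker notions of order.

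The sufficiency of (C1) is contained in [4], and that of (C2) is routine. The new results are the converse statements and the conditions (C3) and (C4). The closest converse results known to us concern superlinear convergence of generalized Newton methods at one fixed solution [9] and the order of quadrature rules [10]. The question is modelled on the inverse and saturation theorems of approximation theory [11].

The difficulty here is that the error of (2) is essentially a product of two defects, so a small error does not bound either one. The midpoint $u$ resolves this. Two runs of the method along the same segment in opposite directions use the same value $F''(u)$, and the difference of their residuals is essentially the square of one defect.

## 2 Some preliminary results

An estimate holds *near $\bar x$* if it holds for all base points in a ball about $\bar x$ and all increments in a ball about $0$. These balls, and the number $\rho$, may be reduced finitely many times. The constants $C$ and those in $O(\cdot)$ do not depend on the points, the increments or the perturbation $L$.

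For an interval $J=[s-\tau,s+\tau]$ and a continuous function $\psi$ with values in a Banach space, define

$$b_J\psi=\frac1{2\tau}\int_J\psi-\psi(s),\qquad d_J\psi=\psi(s+\tau)-2\psi(s)+\psi(s-\tau).$$

The *chord* of $\psi$ on $J$ is the affine function that agrees with $\psi$ at the ends of $J$. The first two lemmas are of classical type, see [11, 12]. We include proofs because we need local, vector-valued forms.

**Lemma 1** *Let $\psi$ be continuous on a compact interval $J_0$, and let $\gamma>0$. Consider the three quantities $\|b_J\psi\|$, $\|d_J\psi\|$ and the maximal distance on $J$ between $\psi$ and its chord. If one of them is at most $\Lambda\tau^\gamma$ for all $J\subseteq J_0$, then all are at most $C_\gamma\Lambda\tau^\gamma$ for all $J\subseteq J_0$.*

*Proof* The third bound implies the second. The second implies the first, since

$$b_J\psi=\frac1{2\tau}\int_0^\tau d_{[s-\lambda,s+\lambda]}\psi\,d\lambda.$$

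Assume the first bound. Apply a functional of norm one, rescale the interval in question, normalize and subtract the chord. It then suffices to bound a real function $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $|b_J\psi|\le\tau^\gamma$.

Put $\beta=\min\{\gamma,\frac12\}$, $\epsilon=1-2^\beta/(1+\beta)>0$ and $\phi(s)=\min\{s,1-s\}^\beta$. Let $J$ be the largest subinterval of $[0,1]$ centred at $s\in(0,1)$. The mean of $\phi$ on $J$ is at most $(2\tau)^\beta/(1+\beta)$, so $b_J\phi\le-\epsilon\tau^\beta$. If $\psi-2\phi/\epsilon$ had a positive maximum at $s$, we would get

$$0\ge b_J(\psi-2\phi/\epsilon)\ge-\tau^\gamma+2\tau^\beta>0.$$

Hence $\psi\le2/\epsilon$. The same argument applies to $-\psi$. □

**Lemma 2** *Let $g$ be a bounded map into a Banach space, with $\|D_h^2g(x)\|\le C\|h\|^\gamma$ near $\bar x$.*

(a) *If $0<\gamma<1$, then $g$ is Hölder continuous with exponent $\gamma$ near $\bar x$.*

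(b) *If $1<\gamma<2$, then $g'$ exists and is Hölder continuous with exponent $\gamma-1$ near $\bar x$.*

*Proof* Write $\Delta_hg(x)=g(x+h)-g(x)$ and $g_j=2^j\Delta_{2^{-j}h}g(x)$. With $k=2^{-j-1}h$,

$$\|g_j-g_{j+1}\|=2^j\|D_k^2g(x+k)\|\le C2^{j(1-\gamma)}\|h\|^\gamma. \tag{6}$$

For (a), let $\|h\|$ lie between a fixed small number and its double. Summing (6) gives $\|\Delta_{2^{-j}h}g(x)\|\le C2^{-j\gamma}$, as required.

For (b), $g_j$ has a limit $\ell(x,h)$, and $\Delta_hg(x)=\ell(x,h)+O(\|h\|^\gamma)$. Moreover,

$$\Delta_h\Delta_kg(x)=\big(D^2_{(h+k)/2}-D^2_{(h-k)/2}\big)g\big(x+\tfrac{h+k}2\big)=O\big((\|h\|+\|k\|)^\gamma\big).$$

Applied to $2^{-j}h$ and $2^{-j}k$, this shows that $\ell(x,\cdot)$ is additive. It is bounded near $0$, so it is a bounded linear map and equals $g'(x)$. The same estimate with $\|k\|=\|h\|$ gives $\|[g'(x+h)-g'(x)]k\|\le C\|h\|^\gamma$. □

We now define the two defects

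$$\begin{aligned}A(u,v)&=F(u+\tfrac v2)-F(u-\tfrac v2)-F'(u-\tfrac v2)v-\tfrac12F''(u)v^2\ \in Y,\\ B(u,v)&=F'(u+\tfrac v2)-F'(u-\tfrac v2)-F''(u)v\ \in\mathcal L(X,Y).\end{aligned}$$

Neither changes when $F$ is replaced by $F+L$.

**Lemma 3** *Let $0<\gamma<2$. If $\|B(u,v)v\|\le C\|v\|^{2+\gamma}$ near $\bar x$, then $\|D_h^2F''(x)\|\le C\|h\|^\gamma$ near $\bar x$.*

*Proof* Let $\|e\|=1$ and $\psi(s)=F''(x+se)e^2$. By hypothesis, the symmetric difference quotients of the continuous function $s\mapsto F'(x+se)e$ with step $\tau$ lie within $C\tau^\gamma$ of $\psi$. So $\psi$ is continuous and $\|b_J\psi\|\le C\tau^\gamma$. Lemma 1 gives $D_k^2F''(x)k^2=O(\|k\|^{2+\gamma})$. Therefore

$$D_k^2F(x)=F''(x)k^2+\int_0^1(1-s)\,D^2_{sk}F''(x)k^2\,ds=F''(x)k^2+O(\|k\|^{2+\gamma}). \tag{7}$$

Applying $D_k^2$ once more, we obtain $\Delta_k^4F(x)=O(\|k\|^{2+\gamma})$.

Let $T_a$ denote translation by $a$. Kemperman's identity (see [13, Chapter 5]) states that

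$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}\Delta_{h_4}=\sum_{\mathcal I\subseteq\{1,2,3,4\}}(-1)^{|\mathcal I|}\,T_{a_{\mathcal I}}\Delta^4_{k_{\mathcal I}},\qquad a_{\mathcal I}=\sum_{i\in\mathcal I}h_i,\quad k_{\mathcal I}=-\sum_{i\in\mathcal I}\frac{h_i}i.$$

It follows by expanding the products in $\sum_{j=0}^4(-1)^j\binom4j\prod_{i=1}^4\Delta_{(1-j/i)h_i}$, where every term with $j\ge1$ vanishes.

Hence $D_h^2D_k^2F(x)=O(\|h\|^{2+\gamma})$ whenever $\|k\|=\|h\|$. By (7), $D_h^2F''(x)k^2=O(\|h\|^{2+\gamma})$ for all such $k$. Since $D_h^2F''(x)$ is symmetric and bilinear, polarization completes the proof. □

The two settings of the converse are treated together. Let $\mathcal P=\{0\}$ in the variational case and $\mathcal P=\{L:\|L\|\le\rho\}$ in the stable case. Put $\Gamma_L(u)=(F'(u)+L)^{-1}$. A subscript $L$ will always refer to the operator $F+L$.

**Lemma 4** *There is $c>0$ with the following property. Let $u$ be near $\bar x$, $v\neq0$ and $N\in\mathcal L(X,Y)$, with $N$ self-adjoint in the variational case. If the vectors $p_L$ satisfy $\|p_L\|\le c\|Nv\|$ for all $L\in\mathcal P$, then*

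$$\sup_{L\in\mathcal P}\big\|N\big(\Gamma_L(u)Nv+p_L\big)\big\|\ge c\,\frac{\|Nv\|^2}{\|v\|}.$$

*Proof* In the variational case, choose $c$ with $\langle\Gamma(u)k,k\rangle\ge2c\|k\|^2$ near $\bar x$. Then

$$\langle N(\Gamma(u)Nv+p_0),v\rangle=\langle\Gamma(u)Nv+p_0,Nv\rangle\ge c\|Nv\|^2.$$

In the stable case, the operators $\Gamma_L(u)$ cover a closed ball about $\Gamma(u)$ whose radius $\epsilon>0$ is independent of $u$. Choose a unit vector $e$ with $\|Ne\|\ge\|N\|/2$, and a functional $\lambda$ of norm one with $\lambda(Nv)=\|Nv\|$. Take $L$ such that $\Gamma_L(u)=\Gamma(u)+\epsilon\lambda(\cdot)e$. The vectors in the statement for this $L$ and for $L=0$ differ by at least $(\epsilon/2-2c)\|N\|\|Nv\|$. Since $\|N\|\ge\|Nv\|/\|v\|$, we may take $c=\epsilon/8$. □

## 3 Error relations for the methods

We describe a step by its midpoint $u$ and its Newton correction $v$. Given $u$ and $v$, put

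$$x=u-\tfrac v2,\qquad y=y(u,v)=F(x)+F'(x)v,\qquad E(u,v)=F(\Phi_y(x))-y,\qquad t=\|v\|.$$

The step (2) from $x$ with right-hand side $y$ has exactly these $u$ and $v$. We also put

$$P(\xi)=\Gamma(x)(F(x+\xi)-y),\qquad w=z-x,\qquad p=P(w),$$

so that

$$\Gamma(x)E(u,v)=P(w-Sp). \tag{8}$$

**Lemma 5** *Uniform order $r$ at $\bar x$ implies*

$$\|E(u,v)\|\le Ct^r\quad\text{near }\bar x. \tag{9}$$

*The converse holds if $F''$ is bounded near $\bar x$. The same is true for stable order, with (9) required of $E_L$ uniformly in $L$.*

*Proof* The operator $F$ is of class $C^1$. By the inverse function theorem, $F+L$ is bi-Lipschitz on a ball about $\bar x$, and the image contains a ball about $(F+L)(\bar x)$. The constants and radii are independent of small $L$. Hence pairs $(x,x^*)$ near $(\bar x,\bar x)$ correspond to pairs $(u,v)$ near $(\bar x,0)$, and $t$ is comparable to $\|x-x^*\|$.

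Also $\|E\|$ is comparable to $\|\Phi_y(x)-x^*\|$, provided that $\Phi_y(x)$ stays in the ball. This follows from (3) in one direction. In the other it follows from $\Phi_y(x)-x=O(t)$, which holds when $F''$ is bounded. □

Define

$$\mu=t+\sup_{\|\xi-u\|\le3t}\|F''(\xi)-F''(u)\|,\qquad K(u,v)=G^2\big(Q(G)-\tfrac12I\big)v.$$

If $F''$ is bounded, then $K=O(t^3)$. If (Q) also holds, then

$$K(u,v)=\frac\kappa{12}\,[\Gamma(u)F''(u)v]^2v+O(t^4). \tag{10}$$

**Lemma 6** *Let $F''$ be bounded near $\bar x$. Then, near $\bar x$,*

$$E(u,v)=-B(u,v)\big[\Gamma(u)A(u,v)+K(u,v)\big]+O(t^4\mu^2). \tag{11}$$

*In particular, $E(u,v)=O(t^3\mu^2)$.*

*Proof* Write $\Gamma=\Gamma(x)$ and define $R$ by

$$P(\xi)=\xi-v+\tfrac12H\xi^2+R(\xi).$$

Then $R(0)=0$, $R'(0)=0$, and $R''(\xi)=O(\mu)$ for $\|\xi\|\le2t$. Moreover,

$$R(v)=\Gamma A=O(t^2\mu),\qquad R'(v)=\Gamma B=O(t\mu).$$

Since $w=v+\frac12Gv+G^2Q(G)v$ and $Hv=-G=O(t)$, we have

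$$\tfrac12Hw^2=-\tfrac12Gv-\tfrac12G^2v+O(t^4),\qquad R(w)=R(v)+O(t^3\mu).$$

As $t\le\mu$, it follows that

$$p=\Gamma A+K+O(t^3\mu)=O(t^2\mu). \tag{12}$$

Next, $Hw=-G+\frac12H(Gv)+O(t^3)$, and multiplication gives $(I+Hw)S=I+O(t^3)$. Also $R'(w)S=\Gamma B+O(t^2\mu)$. Thus $P'(w)S=I+\Gamma B+O(t^2\mu)$. By (8) and Taylor's formula,

$$\Gamma E=p-P'(w)Sp+O(\|p\|^2)=-\Gamma Bp+O(t^4\mu^2).$$

Inserting (12) and using $\Gamma-\Gamma(u)=O(t)$, we obtain (11). □

**Lemma 7** *Let $F''$ be bounded near $\bar x$, and write $B=B(u,v)$. Then, near $\bar x$,*

$$E(u,-v)-E(u,v)=B\big[\Gamma(u)Bv+K(u,v)+K(u,-v)\big]+O(t^4\mu^2). \tag{13}$$

*Proof* The definitions give $B(u,-v)=-B$ and $A(u,v)+A(u,-v)=Bv$. Now apply (11) to $v$ and to $-v$. □

## 4 Necessary and sufficient convergence conditions

In this section, we recover the smoothness of $F$ from the order. Our hypothesis is

(H$_r$) either $F$ is variational at $\bar x$ and the method has uniform order $r$ there, or the method has stable order $r$ at $\bar x$.

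By Lemma 5, it gives $\|E_L(u,v)\|\le Ct^r$ near $\bar x$ for all $L\in\mathcal P$. In the variational case, $F''(u)v$ is a directional derivative of $F'$, so it is self-adjoint, and so is $B(u,v)$.

**Lemma 8** *If* (H$_r$) *holds for some $r>1$, then $F''$ is bounded near $\bar x$.*

*Proof* Suppose that $u_n\to\bar x$ and $M_n=\|F''(u_n)\|\to\infty$. By polarization, there are unit vectors $e_n$ with $\|F''(u_n)e_n^2\|\ge M_n/3$. Fix a small $\theta>0$ and take

$$u=u_n,\qquad v=\theta e_n/M_n,\qquad N=F''(u)v.$$

Then $t\to0$, $\|N\|\le\theta$ and $\|Nv\|\ge\theta t/3$.

Consider the step for $F+L$. With constants independent of $n$, $L$ and $\theta$,

$$G=-\Gamma_L(x)N=O(\theta),\qquad S=I+G+O(\theta^2),\qquad w-v=\tfrac12Gv+O(\theta^2t).$$

Here we used $\|H(Gv)\|\le CM_n\theta t=C\theta^2$. Since $F'$ is continuous at $\bar x$, we have $P(\xi)=\xi-v+o(t)$ as $n\to\infty$, uniformly in $L$ and in $\|\xi\|\le2t$. Therefore

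$$P(w-Sp)=(I-S)(w-v)+o(t)=-\tfrac12G^2v+O(\theta^3t)+o(t).$$

By (8),

$$E_L(u,v)=-\tfrac12N\Gamma_L(u)Nv+O(\theta^3t)+o(t).$$

Lemma 4 with $p_L=0$ gives

$$\sup_{L\in\mathcal P}\|E_L(u,v)\|\ge\big(c\theta^2/18-C\theta^3-o(1)\big)t.$$

For small $\theta$, this contradicts $E_L=O(t^r)$. □

**Lemma 9** *Let $3<r\le6$ and $\alpha=(r-3)/2$, and assume* (Q) *if $r>5$. If* (H$_r$) *holds, then*

$$\|D_h^2F''(x)\|\le C\|h\|^\alpha\quad\text{near }\bar x. \tag{14}$$

*Proof* By Lemma 8, $F''$ is bounded. Put $p_L=K_L(u,v)+K_L(u,-v)$. Then $p_L=O(t^3)$. Under (Q) we have $p_L=O(t^4)$, because the main term of (10) is odd in $v$. In both cases $p_L=O(t^{2+\alpha})$.

If $\|p_L\|>c\|Bv\|$ for some $L$, then $\|Bv\|\le Ct^{2+\alpha}$. Otherwise, Lemma 4 with $N=B$, together with (13), gives $\|Bv\|^2/t\le C(t^r+t^4\mu^2)$. So in either case

$$\|B(u,v)v\|\le Ct^2\big(t^\alpha+t^{1/2}\mu\big). \tag{15}$$

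We now apply (15) and Lemma 3 at most four times, improving the bound for $\mu$ by Lemma 2.

1. Since $\mu=O(1)$, (14) holds with exponent $\min\{\alpha,\frac12\}$.
2. If $\alpha>\frac12$, then $\mu=O(t^{1/2})$, and (14) holds with exponent $\min\{\alpha,1\}$.
3. If $\alpha>1$, then $\mu=O(t^{3/4})$, and (14) holds with exponent $\min\{\alpha,\frac54\}>1$.
4. In that case $\mu=O(t)$, and (14) holds with exponent $\min\{\alpha,\frac32\}=\alpha$. □

**Theorem 1** *Let $F$ be twice Fréchet differentiable near $\bar x$, let $F'(\bar x)$ be boundedly invertible, and let $1<r<5$. The following statements are equivalent:*

(a) *$F$ satisfies* (C1) *if $r\le3$, or* (C2) *if $r>3$;*

(b) *the method* (2) *has stable order $r$ at $\bar x$.*

*If $F$ is variational at $\bar x$, they are also equivalent to*

(c) *the method* (2) *has uniform order $r$ at $\bar x$.*

*Proof* Under (C1) we have $\mu=O(1)$, and under (C2) we have $\mu=O(t^{(r-3)/2})$. Lemma 6 gives $E_L=O(t^3\mu^2)=O(t^r)$ uniformly for small $L$. So (a) implies (b) by Lemma 5, and (b) implies (c).

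Conversely, (H$_r$) implies (C1) by Lemma 8. For $3<r<5$ it implies (C2) by Lemmas 9 and 2(a). □

In particular, under (H$_r$) an order $r\in(1,3)$ improves automatically to $3$.

The first example shows that (c) does not imply (a) for general operators.

*Example 4.1* Let $F(x_1,x_2)=(x_1,\ x_2+\phi(x_1))$ on $\mathbb R^2$, where $\phi$ is any twice differentiable function. Then $H(a,b)=(0,\phi''(u_1)a_1b_1)$. Hence $z_1=y_1$, and $F(z)-y=z-x^*$ has first component zero. Both $\Gamma(x)$ and $S$ fix such vectors, so $\Phi_y(x)=x^*$ whenever the step is defined. With $Q=0$, the method therefore has every uniform order, although $\phi''$ may be locally unbounded.

If $|\phi'|\le1$, this operator is strongly monotone. Exchanging its two components leaves the iterates unchanged and gives the gradient of $x_1x_2+\int_0^{x_1}\phi$. So neither symmetry nor definiteness can be omitted from the variational hypothesis.

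*Example 4.2* We take a variant of the integral equation in [4]. Let $X=H_0^1(0,1)$ with inner product $\int x'k'$, let $\mathcal G$ be the Green function of $-d^2/ds^2$ with Dirichlet conditions, and put

$$F(x)(s)=x(s)-\frac98\int_0^1\mathcal G(s,\lambda)|x(\lambda)|^{5/2}\,d\lambda.$$

Then $\langle F(x),k\rangle=\int x'k'-\frac98\int|x|^{5/2}k$ and $F'(0)=I$, so $F$ is variational at $0$. Since $X$ embeds in $C[0,1]$, $F''$ is Hölder continuous with exponent $\frac12$. It is nonzero and homogeneous of degree $\frac12$, so no larger exponent is possible near $0$. By Theorem 1, the largest uniform order at $0$ is exactly $4$, for every $Q$ and $\delta$.

## 5 Higher order convergence analysis

From $r=5$ on, (14) must be supplemented by a condition on the product of the two defects.

**Theorem 2** *Let $F$ be twice Fréchet differentiable near $\bar x$, let $F'(\bar x)$ be boundedly invertible, and let $5\le r\le6$. Assume* (Q) *if $r>5$.*

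(a) *Condition* (C3) *for $r=5$, or* (C4) *for $r=5+q>5$, implies that the method* (2) *has uniform order $r$ at $\bar x$.*

(b) *Conversely,* (H$_r$) *implies this condition. In particular, for variational $F$ it is necessary and sufficient for uniform order $r$.*

*Proof* Let $\alpha=(r-3)/2\in[1,\frac32]$. In both parts, $F''$ is bounded and (14) holds. This follows from the condition in (a), and from Lemmas 8 and 9 in (b). If $r=5+q>5$, Lemma 2(b) shows that $F'''$ is Hölder continuous with exponent $\alpha-1=q/2$. By Lemma 5, it remains to prove that, under these properties, (9) is equivalent to (4) or (5), respectively. For $r=5$ we put $\kappa=0$ in this proof.

Consider a line $\xi(s)=\xi(0)+se$ near $\bar x$, with $\|e\|=1$, and let $g(s)=F''(\xi(s))e\in\mathcal L(X,Y)$. This function is continuous by Lemma 2. All estimates below are uniform over such lines. For $J=[s-\tau,s+\tau]$, define

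$$m_J=\frac{g(s+\tau)-g(s-\tau)}{2\tau},\qquad W_J=\Gamma(\xi(s))m_Je-\kappa\,[\Gamma(\xi(s))g(s)]^2e.$$

By (14) and Lemma 1,

$$\|b_Jg\|+\|d_Jg\|\le C\tau^\alpha,\qquad g(s+\lambda)-g(s)=\lambda m_J+O(\tau^\alpha)\quad(|\lambda|\le\tau). \tag{16}$$

*Step 1: the main term of the residual.* Take $u=\xi(s)$ and $v=2\tau e$, so that $t=2\tau$. Then $B=t\,b_Jg=O(t^{1+\alpha})$, and

$$A=\int_{-\tau}^{\tau}(\tau-\lambda)[g(s+\lambda)-g(s)]e\,d\lambda=-\frac{t^3}{12}m_Je+O(t^{2+\alpha}).$$

Using $K=O(t^3)$ if $r=5$, and (10) if $r>5$, we get

$$\Gamma(u)A+K=-\frac{t^3}{12}W_J+O(t^{2+\alpha}). \tag{17}$$

By Lemma 2, $\mu=O(t^{1/2})$ if $r=5$, and $\mu=O(t)$ if $r>5$. So (11) becomes

$$E=\frac{t^4}{12}(b_Jg)W_J+O(t^r).$$

Thus (9) is equivalent to

$$\|(b_Jg)W_J\|\le C\tau^{2\alpha-1}\quad\text{for all }J. \tag{18}$$

*Step 2: the variation of $W_J$.* Let $J\subseteq J_0$ have half-lengths $\tau\le\tau_0$. We claim that

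$$\|W_J-W_{J_0}\|\le C\tau_0^{\alpha-1}(\tau_0/\tau)^{1/2}. \tag{19}$$

If $\alpha>1$, then $m_J$ is the mean of $g'$ on $J$. Hence, for every $s_0\in J_0$,

$$\|W_J-W(\xi(s_0),e)\|\le C\tau_0^{\alpha-1}, \tag{20}$$

which gives (19).

If $\alpha=1$, double $J$ repeatedly, keeping its left end fixed, until its length lies in $(\tau_0,2\tau_0]$. By (14), each doubling changes the slope $m_J$ by $O(1)$. The resulting interval and $J_0$ both lie in one interval of length $6\tau_0$. On that interval $g$ is within $C\tau_0$ of its chord, so their slopes differ by $O(1)$. Hence

$$\|m_J-m_{J_0}\|\le C\big(1+\log(\tau_0/\tau)\big).$$

Since $\Gamma$ is Lipschitz continuous and $\tau_0\|m_{J_0}\|\le C$, (19) follows.

*Step 3: passage to second differences.* We show that (18) is equivalent to

$$\|(d_Jg)W_J\|\le C\tau^{2\alpha-1}\quad\text{for all }J. \tag{21}$$

Assume (18). Fix $J_0$ and put $\psi(s)=g(s)W_{J_0}$. By (16) and (19), for $J\subseteq J_0$,

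$$\|b_J\psi\|\le C\tau^{2\alpha-1}+C\tau^\alpha\tau_0^{\alpha-1}(\tau_0/\tau)^{1/2}\le C\tau_0^{\alpha-1/2}\tau^{\alpha-1/2}.$$

Lemma 1 with $\gamma=\alpha-\frac12$ gives $\|d_{J_0}\psi\|\le C\tau_0^{2\alpha-1}$, which is (21). The reverse implication is proved by exchanging $b$ and $d$.

For $r=5$, (21) is exactly (4) with $h=\tau e$, so this case is complete.

*Step 4: the case $r=5+q>5$.* Now $2\alpha-1=1+q$, and (5) reads

$$\|[g'(s+\lambda)-g'(s)]\,W(\xi(s),e)\|\le C|\lambda|^q. \tag{22}$$

Since $d_Jg=\int_0^\tau[g'(s+\lambda)-g'(s-\lambda)]\,d\lambda$, (22) implies (21), by (16) and by (20) with $J_0=J$.

Conversely, assume (21). Let $J_0=[s_0,s_0+\lambda]$ and $\psi(s)=g(s)W(\xi(s_0),e)$. By (16) and (20),

$$\|d_J\psi\|\le C\lambda^{\alpha-1}\tau^\alpha,\qquad J\subseteq J_0.$$

Sum the estimate (6) for $\psi$, starting from either end of $J_0$. Only subintervals of $J_0$ occur. We find that both $\lambda\psi'(s_0)$ and $\lambda\psi'(s_0+\lambda)$ lie within $C\lambda^{2\alpha-1}$ of $\psi(s_0+\lambda)-\psi(s_0)$. This gives (22) for $\lambda>0$. Replacing $e$ by $-e$ gives it for $\lambda<0$. □

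For a real function $f\in C^3$ with $f'\ne0$, put

$$\Sigma=\frac{f'''}{f'}-\kappa\left(\frac{f''}{f'}\right)^2.$$

For $\sigma=5/8$, this is the Schwarzian derivative.

**Corollary 1** *Let $f$ be a real function, twice differentiable near $\bar x$, with $f'(\bar x)\neq0$. Assume* (Q).

(a) *For $0<q\le1$, the method* (2) *has uniform order $5+q$ at $\bar x$ if and only if, near $\bar x$, $f\in C^3$ and $\Sigma^2$ is Hölder continuous with exponent $q$.*

(b) *If the method has a uniform order $r>6$ at $\bar x$, then at all points near $\bar x$ where $\Sigma\ne0$,*

$$\frac{f^{(4)}}{f'}=5\,\frac{f''f'''}{f'^2}+(24\delta-12\sigma-54)\left(\frac{f''}{f'}\right)^3. \tag{23}$$

*In particular, $f$ is real analytic on a dense open subset of a neighbourhood of $\bar x$.*

*Proof* (a) For $f\in C^3$ we have $W(x,h)=\Sigma(x)h^3$ and

$$f'''(x+h)-f'''(x)=f'(x)[\Sigma(x+h)-\Sigma(x)]+O(|h|).$$

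So (5) is equivalent to $|\Sigma(x+h)-\Sigma(x)|\,|\Sigma(x)|\le C|h|^q$. Exchanging the two points and adding, we see that it is equivalent to

$$|\Sigma(x+h)-\Sigma(x)|\,\big(|\Sigma(x+h)|+|\Sigma(x)|\big)\le C|h|^q. \tag{24}$$

This inequality implies that $\Sigma$ and $f'''$ have exponent $q/2$, and that $\Sigma^2$ has exponent $q$.

Conversely, let $\Sigma^2$ have exponent $q$. If $\Sigma(x)\Sigma(x+h)\ge0$, the left side of (24) is $|\Sigma(x+h)^2-\Sigma(x)^2|$. Otherwise $\Sigma$ vanishes between the two points, and both values are $O(|h|^{q/2})$. So (24) holds, and Theorem 2 gives (a).

(b) By (a), $f\in C^3$. Let $u$ range over a compact interval near $\bar x$ on which $\Sigma\ne0$. Put $\nu=f''(u)/f'(u)$ and $\zeta=f'''(u)/f'(u)$. We use the notation of Lemma 6, and all remainders are uniform in $u$.

By (12) and (17), $p=-\frac1{12}\Sigma(u)v^3+o(t^3)$. Since $G=-\nu v+O(t^2)$ and $S=1+G+\frac32G^2+\delta G^3$,

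$$(1+Hw)S=1-(\delta-\sigma-2)\nu^3v^3+O(t^4).$$

Between $v$ and $w$ we have $R''=\frac12\zeta v+o(t)$, so

$$R'(w)=\Gamma B-\tfrac14\nu\zeta v^3+o(t^3).$$

Expanding (8) and dividing by $p$ gives

$$1-(1+Hw)S-R'(w)S+\tfrac12\nu p=o(t^3),$$

because $E/p=O(t^{r-3})$. Hence, uniformly as $v\to0$,

$$\frac{B(u,v)}{v^3}\longrightarrow f'(u)\Big[(\delta-\sigma-2)\nu^3+\tfrac14\nu\zeta-\tfrac1{24}\nu\Sigma(u)\Big].$$

The left side tends to $f^{(4)}/24$ in the sense of distributions. So $f\in C^4$ in the interior of the interval, and (23) holds there.

Thus $f$ solves an analytic differential equation on $\{\Sigma\ne0\}$. It solves another one, namely $\Sigma=0$, on the interior of the complement. The union of these two open sets is dense. □

*Example 5.1* Assume (Q), and let $f(x)=x+|x|^{3+q/2}$ with $0<q\le1$. Near $0$, $\Sigma^2$ is a constant multiple of $|x|^q/f'^2$ plus a Lipschitz function. So the method has uniform order $5+q$ at $0$, whereas (B) gives only $5+q/2$. This also shows that the exponent $q/2$ in (C4) cannot be increased.

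For $x+x^3+|x|^{3+q/2}$ we have $\Sigma(0)=6$, and the largest uniform order at $0$ is $5+q/2$. Adding a polynomial can therefore lower the order, so no smoothness class that is a linear space containing the polynomials characterizes the orders in $(5,6]$.

*Example 5.2* The function $f(x)=x^3\ln x^2+3x^2-10x+1.7$ is used in [4] to motivate the relaxed conditions. Here $f''(x)=12x\ln|x|+10x+6$, which is Hölder continuous with every exponent less than $1$. So every uniform order $r<5$ holds at the singular point $\bar x=0$.

For $x=h>0$ we have $D_h^2f''(h)=24h\ln2$ and $f''(2h)-f''(0)=24h\ln(2h)+20h$. Thus (4) fails by a logarithm, and the uniform order $5$ does not hold at $0$.

*Example 5.3* Let $f(x)=x-\sum_{n\ge1}n^{-1/2}8^{-n}\cos2^nx$, so that $f'\ge\frac23$. Let $2^{-m-1}<h\le2^{-m}$ with $m\ge1$. Splitting the series for $f''$ at $n=m$, we obtain

$$D_h^2f''(x)=O(m^{-1/2}h),\qquad\frac{f''(x+h)-f''(x-h)}{2h}=-\sum_{n\le m}\frac{\sin2^nx}{\sqrt n}+O(m^{-1/2}).$$

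The last sum is $O(m^{1/2})$. So (C3) holds, and the method has uniform order $5$ at every point.

A lacunary trigonometric series whose coefficients are not square summable diverges almost everywhere [12, Chapter V]. Hence $f'''$ exists almost nowhere.

## 6 Pointwise order and R-order

We finish with two weaker notions of order. The first is the classical one, in which the constant may depend on the root. It still gives smoothness on a dense open set.

**Theorem 3** *Let $F'$ be boundedly invertible at every point of $\Omega$, let $F''$ be bounded on $\Omega$, and let $Q$ be continuous near $0$. Let $3<r\le6$, and assume* (Q) *if $r>5$. Suppose that, for every $x^*\in\Omega$,*

$$\|\Phi_{F(x^*)}(x)-x^*\|=O(\|x-x^*\|^r)\quad\text{as }x\to x^*,$$

*with a constant and a neighbourhood that may depend on $x^*$. Then the method has uniform order $r$ at every point of a dense open subset of $\Omega$. At each such point where $F$ is variational, the corresponding condition* (C2), (C3) *or* (C4) *holds.*

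*Proof* Let $Z_n$ be the set of $x^*$ for which the estimate holds with constant $n$ whenever $\|x-x^*\|\le1/n$. By Baire's theorem, every nonempty open subset of $\Omega$ contains a ball in which some $Z_n$ is dense. Let $\bar x$ be its centre.

Fix $u$ near $\bar x$. The derivative of $v\mapsto y(u,v)$ is

$$\tfrac12F'(u-\tfrac v2)-\tfrac12F''(u-\tfrac v2)v=\tfrac12F'(u)+O(t).$$

By the Lipschitz inverse function theorem, this map is open on a ball about $0$ whose radius does not depend on $u$. So, for a dense set of small $v$, the solution of $F(x^*)=y(u,v)$ near $\bar x$ belongs to $Z_n$. For these $v$, the proof of Lemma 5 gives $\|E(u,v)\|\le Ct^r$, with $C$ independent of $u$ and $v$.

For fixed $u$, $E(u,v)$ is continuous in $v$, because $F''$ is evaluated only at $u$. Hence (9) holds, and Lemma 5 gives uniform order $r$ at $\bar x$. The set of such points is therefore dense, and it is open by Definition 1. The last assertion follows from Theorems 1 and 2. □

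The second notion is the asymptotic R-order of the iterates [1], without an a priori bound. It implies no Hölder continuity of $F''$ at all.

*Example 6.1* Let $\lambda_j=\exp(\exp(j^3))$, $a_j=\lambda_j^{-1/j}$ and

$$f(x)=x+\sum_{j\ge1}a_j\lambda_j^{-2}\cos\lambda_jx.$$

Then $f\in C^2(\mathbb R)$, $f''$ is bounded and $\frac12\le f'\le\frac32$. If $\varphi$ is smooth and compactly supported with integral $1$, then

$$\int\varphi f''\cos\lambda_jx\,dx=-a_j/2+O(\lambda_j^{-1}).$$

This is not $O(\lambda_j^{-\gamma})$ for any $\gamma>0$. So $f''$ is Hölder continuous on no interval.

Nevertheless, for every $y$ and every starting point close enough to the root, the errors $e_n=|x_n-x^*|$ have R-order at least $6$. To see this, assume that no $e_n$ is zero. Lemma 6 gives $e_{n+1}\le Ce_n^3\le e_n^2$. Define $j=j_n$ by $a_{j+1}^{1/2}\le e_n<a_j^{1/2}$, and call the step *good* if $e_n\le\lambda_j^{-j}$.

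In a good step, the terms of $f''$ with index greater than $j$ have sum $O(e_n^2)$. The sum of the other terms has first and second derivatives $O(\lambda_j)$ and $O(\lambda_j^2)$. Hence $\mu=O(\lambda_je_n)$ and $B=O(\lambda_j^2e_n^3)$. By (11) and (12),

$$e_{n+1}\le C\lambda_j^3e_n^6\le Ce_n^{6-3/j}.$$

The other steps with index $j$ have $\lambda_j^{-j}<e_n<\lambda_j^{-1/(2j)}$, so there are at most $1+\log_2(2j^2)$ of them.

Put $\ell_n=\log\log(1/e_n)$. This sequence increases, and $\ell_n\ge j_n^3-\log(2j_n)$. Among the first $n$ steps, only $O(j_n^2)=o(\ell_n)$ fail to be good. For any $r\in(1,6)$, all but finitely many good steps increase $\ell_n$ by at least $\log r$. Therefore $\ell_n\ge(n-o(\ell_n))\log r$, and

$$\liminf_{n\to\infty}\big(\log(1/e_n)\big)^{1/n}\ge6.$$
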